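# Parse Completion with One Random Bit: Felicity Conditions for Context-Free Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Parse completion learns a grammar by adding rules wherever a parse fails. With $k$ non-terminals it faces about $2^{k^3}$ candidate grammars, and it cannot tell which addition caused an over-generalization. We ask what a teacher must supply to make this search unnecessary.

Suppose that the student knows the names of the non-terminals in the teacher's Chomsky Normal Form grammar. With each ungrammatical counterexample, the teacher draws one substring and one non-terminal uniformly at random, and says whether the non-terminal derives the substring. The answer may be wrong at any known rate below one half. We show that this one bit lets parse completion learn every context-free grammar exactly, in time polynomial in the grammar size and counterexample length, however completions and counterexamples are chosen. A passive version learns approximately under any distribution, without grammaticality labels.

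If the teacher never mentions $u\ge1$ of the non-terminals, the cost grows by a factor $2^{O(uk^2)}$ for a fixed alphabet. Assuming exponentially secure weak pseudorandom functions computable by small formulas, this exponent is optimal. Under the same assumption, a curriculum that adds one rule per lesson can still require time $2^{\Omega(k^3)}$.

## 1 Introduction

When a hierarchical procedure gives a wrong result, the fault may lie at any level. A subprocedure that returns a bad answer may be defective, or it may have been handed a bad answer from below. A student who acquires procedures from examples has to tell these cases apart, and the examples rarely say which one holds.

Nowlan [11] studied the acquisition of such hierarchies in the form of grammars. His *parse completion* algorithms add rules when a sentence cannot be parsed. They first introduce non-terminals, and then add rules over the non-terminals already present. He argued that every context-free language can be reached in this way, but left two difficulties. The second phase searches up to $2^{k^3+k|\Sigma|}$ grammars over the alphabet $\Sigma$. And the method has no means of restricting a grammar that has become too general. Following VanLehn [17], he looked to *felicity conditions*, conventions observed by the teacher, for help.

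This paper gives a felicity condition that removes both difficulties. The teacher attaches to an example one yes-or-no remark of the form "these words are (or are not) a noun phrase". Neither party chooses the words or the category: they are drawn at random. The remark usually concerns nothing in the student's parse, it may be wrong, and the sentence may never recur. Nevertheless a student who keeps a single grammar can learn any context-free language in polynomial time. We also determine, under a cryptographic assumption, the cost of leaving some categories out. Under the same assumption we show that teaching one rule per lesson, the grammatical form of VanLehn's condition, is no substitute.

The closest earlier result is Angluin's [1]. Her student also knows the non-terminals and receives counterexamples, but it may ask whether any non-terminal derives any string. It locates a bad rule by walking down a parse tree, as in Shapiro's diagnosis algorithm [15], with each question depending on the previous answer. Our theorem replaces this interrogation by one noisy bit at a random location. Rivest and Sloan [13] learn circuits from random examples when the gates are taught in order, each gate having polynomially many possible definitions. A non-terminal has exponentially many, and recursion leaves no such order.

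Other positive results use queries about tree structure [14] or restrict the grammar [6]. Charikar, Kleinberg and Pabbaraju [5] obtain identification in the limit from one specially designed bit per string, with no time bound. Without information about non-terminals or trees, context-free grammars are cryptographically hard to learn even with membership queries [3]. Tu and Honavar [16] argue for curricula that build a grammar incrementally; Section 6 gives a worst-case limit on that approach.

Several of our tools are borrowed. Multiplicative updates come from Littlestone [8], and the cancellation of rewards along a derivation resembles potential-based shaping [10]. The lower bounds use the method of encoding formulas as examples [7, 12].

## 2 The Space of Felicity Conditions

This section fixes the terms of instruction and previews the results.

The teacher has a grammar $G$ in Chomsky Normal Form, with $k$ non-terminals, start symbol $S$ and language $L\subseteq\Sigma^+$. The grammar may be ambiguous. The student knows $\Sigma$, $S$ and the names of the non-terminals, so it begins where Nowlan's second phase begins. There are
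$$m=k^3+k|\Sigma|$$
possible rules. A rule is *correct* if it belongs to $G$.

Number the positions in a string $w$ of length $\ell$ from $0$ to $\ell$. A *cell* of $w$ is a triple $(A,i,j)$, where $A$ is a non-terminal and $0\le i<j\le\ell$. The cell is *good* if $A$ derives, in $G$, the substring between positions $i$ and $j$. Otherwise it is *bad*.

Some non-terminals, always including $S$, are *taught*. The other $u$ are *untaught*, and the student knows which they are.

**Definition.** A *judgment* on $w$ consists of a cell drawn uniformly from those with a taught non-terminal, and a report of whether it is good. The report is reversed, independently of everything else, with a known rational probability $\eta<1/2$. We write $\beta=1-2\eta$.

Each eligible cell is drawn with probability
$$q=\frac{2}{(k-u)\,\ell(\ell+1)}\ \ge\ \frac1{k\ell^2}.$$

We consider two forms of instruction.

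- In a *dialogue*, the student repeatedly shows a grammar. The teacher either ends the dialogue or supplies a counterexample and says whether it belongs to $L$. A counterexample outside $L$ comes with one judgment. If the teacher stops only when no counterexample exists, the student finishes with a grammar for exactly $L$.
- In a *stream*, the student sees strings one at a time, each with one judgment and no other label. It predicts whether each string is in $L$ before seeing the judgment.

In both forms the strings may be chosen by an adversary who knows everything that has happened so far. In particular, the student cannot count on collecting a second judgment on the same string.

Figure 1 summarizes the results for a fixed alphabet and noise rate. Here $n$ bounds the length of the examples. The lower bounds rest on the assumption stated in Section 5.

| Help from the teacher | Time | Theorems |
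|---|---|---|
| Judgments on all non-terminals | polynomial in $k$ and $n$ | 1, 2 |
| Judgments on all but $u\ge 1$ of them | $2^{\Theta(uk^2)}$, for $n$ a suitable polynomial in $k$ | 1, 3 |
| One rule per lesson, with unlabelled trees | $2^{\Theta(k^3)}$, for $n$ a suitable polynomial in $k$ | 4 |

**Figure 1:** Three felicity conditions and their costs.

## 3 The Completion Algorithm

We begin with an example. Let $G$ have the rules
$$S\to AB,\quad S\to AC,\quad C\to SB,\quad A\to a,\quad B\to b,$$
so that $L=\{a^ib^i:i\ge1\}$. Suppose that the student has all of these and has also added $S\to SB$. It then derives the ungrammatical string $aabbb$, as in Figure 2.

```
             S(0,5)*
            /      \
       A(0,1)      C(1,5)*
         |         /     \
         a     S(1,4)*   B(4,5)
               /    \       |
          S(1,3)   B(3,4)   b
          /    \      |
      A(1,2)  B(2,3)  b
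        |       |
        a       b
```

**Figure 2:** A derivation of $aabbb$. Bad cells are starred.

Three nodes are bad, and two of them were built by correct rules. So a report that a node is bad does not convict the rule that built it. However, a correct rule builds a bad node only when it has a bad child, and the child is just as likely to be judged as the parent.

This suggests a policy. When a node is reported bad, *blame the rule that built it and excuse the rule that used it*. In Figure 2, the rules $S\to AC$ and $C\to SB$ each have one chance of blame and one of excuse. The rule $S\to SB$ has a chance of blame and none of excuse. In general a correct rule does not accumulate blame on average. Yet the total blame must grow, because blame at the root excuses nobody.

To make this precise, give every rule $r$ with a taught left side a weight $W(r)$, initially 1. Fix a derivation tree of $w$ before looking at the judgment. In Chomsky Normal Form, distinct nodes cover distinct intervals, so they are distinct cells. A tree has $2\ell-1$ non-terminal nodes.

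Call a node *taught* if its label is taught. Write $\rho(v)$ for the rule applied at $v$. For a taught node $v$ other than the root, write $\pi(v)$ for its nearest taught proper ancestor. When $u=0$, this is its parent.

**Revision with step $\gamma$.** If the judged cell is not a node of the tree, do nothing. Otherwise call that node $v$. Let $b=1$ if it is reported bad and $b=0$ if it is reported good, and put $x=(b-\eta)/\beta$. Then:

1. Multiply $W(\rho(v))$ by $1+\gamma x$.
2. If $v$ is not the root, multiply $W(\rho(\pi(v)))$ by $1-\gamma x$.

Figure 3 gives the whole algorithm. A *guess* is a set of rules whose left sides are untaught. There are $2^{u(k^2+|\Sigma|)}$ guesses. When $u=0$ the only guess is the empty set.

```
for each guess Q, cycling through the guesses forever:
    pool := Q, together with all rules whose left side is taught
    H := the empty set of rules;  all weights := 1
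    repeat
        show H and receive a counterexample w
        if w is in L then
            if the pool cannot derive w, go to the next guess
            else add to H the rules of any derivation of w from the pool
        else
            fix any derivation tree of w in H
            revise the weights with step beta^2 / (8|w|)
            delete from H and the pool every rule of weight >= 2m
```

**Figure 3:** Parse completion with judgments.

The word "any" is meant literally. The student may prefer completions with few new rules, or follow any other bias that finds a derivation from the pool when one exists. The analysis does not depend on this choice.

## 4 Convergence

Two lemmas describe a single revision. The first protects correct rules, and the second guarantees progress. Expectations are over the judgment, given the past, the string and the tree.

Put $e(v)=1$ if the node $v$ is bad and $e(v)=0$ otherwise. Given that $v$ is the judged cell, $b$ has mean $\eta+\beta e(v)$. Hence
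$$\mathbb E[x\mid v]=e(v),\qquad |x|\le1/\beta. \tag{1}$$
We always take $0<\gamma\le\beta/2$, so that $|\gamma x|\le1/2$.

**Lemma 1:** Suppose that every rule in the tree with an untaught left side is correct. Then a revision does not increase the expected weight of any correct rule.

**Proof:** Let $r$ be a correct rule with a taught left side, and let $v$ be a node with $\rho(v)=r$. Consider the part of the tree that starts at $v$ and stops at terminals and at the taught nodes $v'$ with $\pi(v')=v$. It uses only correct rules. So if all those nodes $v'$ are good, then $v$ is good. This gives
$$e(v)\le\sum_{v':\,\pi(v')=v}e(v'). \tag{2}$$

When a node $v$ is judged, $W(r)$ is multiplied by at most
$$1+\gamma x\bigl(\mathbf 1[\rho(v)=r]-\mathbf 1[\rho(\pi(v))=r]\bigr),$$
where the second indicator is zero at the root. If both indicators are 1, the actual factor is $1-\gamma^2x^2\le1$. In the other cases the expression is exact.

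Every taught node is judged with the same probability $q$. By (1), the expected factor is therefore at most
$$1+q\gamma\sum_{v:\,\rho(v)=r}\Bigl(e(v)-\sum_{v':\,\pi(v')=v}e(v')\Bigr).$$
By (2), this is at most 1. ∎

To measure progress, let $\Phi=\sum_r\ln W(r)$. The sum includes deleted rules, whose weights no longer change.

**Lemma 2:** For any derivation tree of a string $w$ of length $\ell$, a revision increases $\Phi$ in expectation by at least
$$q\gamma\Bigl(\mathbf 1[w\notin L]-\frac{4\ell\gamma}{\beta^2}\Bigr).$$

**Proof:** For $|y|\le1/2$ we have $\ln(1+y)\ge y-y^2$ and $\ln(1-y^2)\ge-2y^2$.

If the root is judged, $\Phi$ changes by $\ln(1+\gamma x)$. The root is bad exactly when $w\notin L$. So by (1), the expected change is at least $\gamma\mathbf 1[w\notin L]-\gamma^2/\beta^2$.

If another node is judged, $\Phi$ changes by
$$\ln(1+\gamma x)+\ln(1-\gamma x)=\ln(1-\gamma^2x^2)\ge-2\gamma^2/\beta^2.$$

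There are at most $2\ell-2$ other taught nodes, and each node is judged with probability $q$. The total expected change is at least $q\bigl(\gamma\mathbf 1[w\notin L]-(4\ell-3)\gamma^2/\beta^2\bigr)$. ∎

We also need Ville's inequality [18]: a non-negative supermartingale that starts at 1 ever reaches $\theta$ with probability at most $1/\theta$.

**Theorem 1:** Let $G$ be any Chomsky Normal Form grammar with $k$ non-terminals, $u$ of them untaught. Against any teacher whose counterexamples have length at most $n$, the algorithm of Figure 3 receives in expectation at most
$$B=36\cdot2^{u(k^2+|\Sigma|)}\cdot\frac{k\,n^3\,m\ln(3m)}{\beta^2}$$
counterexamples. The student need not know $n$. With probability at least $1-\delta$, its total running time is polynomial in $B/\delta$ and the bit length of $\eta$, provided that derivations are chosen in polynomial time.

In particular, if all non-terminals are taught and the alphabet is fixed, every context-free language is learned exactly from an expected $O(k^4n^3\log(2k)/\beta^2)$ counterexamples.

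**Proof:** Call the work done under one guess an *attempt*. We first bound the length of an attempt, whether or not its guess is right.

A counterexample in $L$ either ends the attempt or adds a rule to $H$. A rule leaves $H$ only when it also leaves the pool, so it is added at most once. There are thus at most $m+1$ such counterexamples.

For a counterexample outside $L$, the step is $\gamma=\beta^2/(8\ell)$. By Lemma 2, the expected increase in $\Phi$ is at least
$$\frac{q\gamma}{2}\ge\frac{\beta^2}{16kn^3}.$$
A weight changes only while it is below $2m$, and one revision multiplies it by at most $3/2$. So $\Phi$ starts at 0 and never exceeds $m\ln(3m)$.

Take expectations over the first $t$ rounds of the attempt, and let $t$ grow. The expected number of counterexamples outside $L$ is at most $16kn^3m\ln(3m)/\beta^2$. Hence, whatever preceded it, an attempt has expected length at most $18kn^3m\ln(3m)/\beta^2$.

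Now consider an attempt whose guess is exactly the set of correct rules with untaught left sides. By Lemma 1, the weight of each correct rule is a non-negative supermartingale. It reaches $2m$ with probability at most $1/(2m)$. So with probability at least $1/2$, no correct rule is ever deleted. In that event the pool derives all of $L$, and the attempt is never abandoned.

Each cycle through the guesses is therefore the last with conditional probability at least $1/2$. The expected number of cycles is at most 2, and the bound $B$ follows.

By Markov's inequality, there are at most $B/\delta$ rounds with probability at least $1-\delta$. A round consists of parsing one string and at most two multiplications. After $t$ rounds, each weight is a product of at most $2t$ rationals of polynomial length. This gives the time bound. ∎

The student in Theorem 1 is told when its grammar has erred. Even that can be withheld, if approximate learning is enough. In a stream, the student uses the whole pool as its grammar. It is then working down from the most general grammar, which is the half of the version space that Nowlan's method did not supply.

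**Theorem 2:** Let all non-terminals be taught, let $0<\delta<1$, and put $\Lambda=m\ln(2m/\delta)$. There is a polynomial-time student which, given $n$, $t$ and $\delta$, behaves as follows on any stream of $t$ strings of length at most $n$.

1. With probability at least $1-\delta$, every grammar it holds generates all of $L$.
2. The expected number of ungrammatical strings that it accepts is at most $6\sqrt{kn^3\Lambda t}/\beta$.
3. If the strings are drawn independently from any distribution $D$, its final grammar $H$ satisfies
$$\mathbb E\,D\bigl(L(H)\setminus L\bigr)\le\frac6\beta\sqrt{\frac{kn^3\Lambda}{t}}.$$

**Proof:** Start with all $m$ rules. Accept a string if the remaining rules derive it, and in that case revise the weights on any one derivation. Delete a rule when its weight reaches $m/\delta$. Part 1 follows from Lemma 1 and Ville's inequality. As before, $\Phi\le\Lambda$ throughout.

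It remains to choose the steps. Let $q_0=2/(kn(n+1))$ and
$$\gamma_*=\beta\sqrt{\frac{\Lambda}{4nq_0t}}.$$
If $\gamma_*>\beta/2$, the bounds in parts 2 and 3 exceed $t$ and 1 respectively, and the student can simply keep all rules. Otherwise choose a rational $\gamma_0\in[\gamma_*/2,\gamma_*]$. On a string whose cells have probability $q$, use the step $\gamma=\gamma_0q_0/q\le\gamma_0$.

By Lemma 2, an accepted string $w$ increases $\Phi$ in expectation by at least
$$q_0\gamma_0\bigl(\mathbf 1[w\notin L]-4n\gamma_0/\beta^2\bigr).$$
A rejected string changes nothing. Summing over the stream, the expected number of ungrammatical strings accepted is at most
$$\frac{\Lambda}{q_0\gamma_0}+\frac{4n\gamma_0t}{\beta^2}\le\frac6\beta\sqrt{\frac{\Lambda nt}{q_0}}.$$
Since $1/q_0\le kn^2$, this proves part 2.

The set of rules only shrinks. So the final grammar accepts no more ungrammatical strings than any earlier one, and part 3 follows from part 2 by averaging. ∎

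These proofs use only two properties of goodness: the rules of $G$ preserve it, and the root cell of an ungrammatical string is bad. The teacher may use any notion of goodness with these properties, even one that depends on the surrounding words, as long as it is fixed for each string before the cell is drawn.

## 5 The Cost of Untaught Concepts

Theorem 1 deals with untaught non-terminals by trying all their definitions. We now show that, under a cryptographic assumption, no algorithm does essentially better. This holds already for one untaught non-terminal.

Let $f(s,x)$ be a Boolean function of a $d$-bit key $s$ and an input $x$ of length polynomial in $d$. We suppose that such a function, and a distribution of keys, is given for each $d$. Call $f$ *formula-evaluable* if from $d$ and $x$ one can write down, in polynomial time, a Boolean formula $\varphi_x$ with $\varphi_x(s)=f(s,x)$ for all $s$.

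A *predictor* for $f$ receives pairs $(x,f(s,x))$ for a random key and independent uniform inputs. It must guess the value at a fresh uniform input with probability at least $3/4$.

**Assumption.** For some formula-evaluable $f$ and some $\varepsilon>0$, every predictor needs time at least $2^{\varepsilon d}$ for all large $d$.

Candidates with conjectured exponential security are proposed in [4]. Our reductions are themselves unconditional and apply at any level of security. For instance, the functions of Naor and Reingold [9] yield superpolynomial bounds under the decisional Diffie–Hellman assumption.

Say that a student *takes time $\tau(n)$* if, against every teacher whose counterexamples have length at most $n$, the dialogue ends within that time with probability at least $0.9$. The student may be any algorithm and may show context-free grammars of any form.

**Theorem 3:** There is a fixed alphabet for which the following holds for all large $k$ and all $1\le u<k$. Suppose that a student takes time $\tau(n)$ on all grammars with $k$ non-terminals, $u$ of them untaught, when judgments are free of noise. Then every formula-evaluable $f$ with $d=\lfloor uk^2/20\rfloor$ has a predictor whose time is polynomial in $d$ and $\tau(n)$, for some $n$ polynomial in $d$. Under the Assumption, $\tau(n)=2^{\Omega(uk^2)}$.

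The idea is to store the key in the rules of the untaught non-terminals. One of them also evaluates formulas, so that no taught non-terminal sees an intermediate value.

**Proof:** *Addresses.* Let $h=\lfloor(k-C)/2\rfloor$, where the constant $C$ covers the fixed non-terminals introduced below. Let $u'=\min(u,h)$. For $1\le j\le h$, let $N_j$ derive only $a^jb$; these take $h$ non-terminals and two fixed ones.

An *address* is a word $a^jb\,a^lb$ or $a^ib\,a^jb\,a^lb$, where $1\le j,l\le h$ and $2\le i\le u'$. For large $k$ the number of addresses is
$$u'h^2\ge uh^3/k\ge2d.$$
Assign a different address to each key bit and to its negation.

*Formulas.* Push negations down to the variables. Write a literal as its address followed by a semicolon. Write a conjunction by concatenating its operands, and a disjunction as `[`$\varphi$`/`$\psi$`]`. Let $\bar\varphi$ be the word for $\varphi$.

*The grammar.* The *public pieces* are the four one-letter words `;`, `[`, `]` and `!`, together with the words `[`$z$`/` and `/`$z$`]` in which $z$ has matched brackets. They have a fixed Chomsky Normal Form grammar. Give a new non-terminal $U$ a copy of each rule for that grammar's start symbol. Add the rules
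$$U\to UU,\qquad U\to N_iX_i\quad(2\le i\le u').$$
For each literal that is true under $s$, add $U\to N_jN_l$ or $X_i\to N_jN_l$, according to its address. Then $U$ derives exactly the non-empty concatenations of public pieces and addresses of true literals.

Finally, let $S$ derive `#` followed either by a word of $U$ or by any non-empty word without `!`. Pad the grammar to $k$ non-terminals, and choose the $u$ untaught ones to include $U$ and the $X_i$.

*Claim.* The word `#`$\bar\varphi$`!` is in $L$ if and only if $\varphi(s)=1$.

Suppose that $\varphi$ is true. We divide $\bar\varphi$ into pieces by induction. A true literal is its address and a semicolon. For a conjunction, divide both operands. For a disjunction, divide a true operand, cover the other operand together with its bracket and the slash by one public piece, and cover the remaining bracket by another.

Conversely, suppose that $\bar\varphi$`!` is divided into pieces. Each pair of brackets contains exactly one slash at its own depth. So a piece `[`$z$`/` or `/`$z$`]` covers one whole operand of a disjunction, together with the slash of that disjunction. Call a subformula *exposed* if it is not inside an operand covered in this way. We show by induction that exposed subformulas are true.

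- The address of an exposed literal must be divided into addresses of true literals. It contains at most three $b$'s, and each address contains at least two. So it is a single such address.
- Both operands of an exposed conjunction are exposed.
- The slash of an exposed disjunction lies in just one piece, so one of its operands is exposed.

The whole formula is exposed, which proves the claim.

*Judgments.* Apart from $S$, the taught non-terminals have languages that do not depend on $s$. Among the proper substrings of `#`$\bar\varphi$`!`, the symbol $S$ derives exactly the prefixes of length at least two. Thus a judgment on `#`$\bar\varphi_x$`!` can be computed from $x$ and $f(s,x)$, without the key.

*The predictor.* We use the usual conversion from counterexamples to random examples [2]. Let $n$ bound the length of the words `#`$\bar\varphi_x$`!`, and run the student for $\tau=\tau(n)$ steps. Test each grammar that it shows on $\lceil20\ln(20\tau)\rceil$ fresh examples. If the grammar misclassifies one, return that word as a counterexample, with a judgment when one is due. Otherwise end the dialogue and predict with this grammar.

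This is a legitimate teacher, so the dialogue ends in time with probability at least $0.9$. A grammar with error above $1/20$ passes its test with probability at most $1/(20\tau)$, and at most $\tau$ grammars are shown. The prediction is therefore right with probability at least $0.9-0.05-0.05>3/4$. ∎

## 6 Felicity Conditions and Curricula

VanLehn's teacher introduces one new piece of procedure per lesson. For grammars, this means a chain $G_0\subset G_1\subset\cdots$ in which each grammar has one more rule than the last. Nowlan's teacher marks which examples need new non-terminals.

These conditions look sufficient, since each lesson has only $m$ possible explanations. The difficulty is that two explanations may agree at the time of the lesson and differ later. Such unresolved choices can accumulate until a single rule makes all of them matter.

We are generous to the student. It is given $G_0$, which already contains all the non-terminals, so Nowlan's marks have nothing further to tell it. For each lesson but the last, it is given some grammar with the same sentences and the same unlabelled derivation trees as that lesson's grammar.

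The student then holds a dialogue about the final language. Grammatical counterexamples come with unlabelled trees. In place of a judgment, the student is told for *every* substring of a counterexample whether some non-terminal derives it.

**Theorem 4:** There is a fixed alphabet for which the following holds for all large $k$. Consider curricula with at most $k$ non-terminals in which every grammar is unambiguous, and each lesson adds one rule and at least one sentence. Suppose that a student takes time $\tau(n)$ on all of them. Then every formula-evaluable $f$ with $d=\lfloor k^3/28\rfloor$ has a predictor whose time is polynomial in $d$ and $\tau(n)$, for some $n$ polynomial in $d$. Under the Assumption, $\tau(n)=2^{\Omega(k^3)}$.

**Proof:** Let $h=\lfloor(k-C)/3\rfloor$ for a suitable constant $C$, and let $N_j$ derive $a^jb$ as before. For large $k$ we have $h^3\ge d$. So the key bits can be given distinct addresses $a^ib\,a^jb\,a^lb$ with $1\le i,j,l\le h$.

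Express formulas using NAND and constants, and write them in prefix notation with the operator symbol $\uparrow$. A variable is written as its address. The constant $v\in\{0,1\}$ is written $a^ib\,c_v$ for any $i\le h$, where $c_0$ and $c_1$ are two further letters.

Besides the rules for the $N_j$, the grammar $G_0$ has the following rules, for $v\in\{0,1\}$ and $i\le h$. A terminal in a binary rule abbreviates a non-terminal that derives only that terminal.
$$
\begin{aligned}
&S\to K_vB_v, && K_v\to\#\,E_v, && B_v\to0,\\
&E_v\to{\uparrow}\,F_v, && E_v\to N_iX_{i,v}, && X_{i,v}\to c_v,\\
&F_v\to E_yE_z && \text{whenever } v=\mathrm{NAND}(y,z).
\end{aligned}
$$
This uses $3h+O(1)$ non-terminals.

For $1\le t\le d$, lesson $t$ adds the rule $X_{i,s_t}\to N_jN_l$, where $a^ib\,a^jb\,a^lb$ is the address of the key bit $s_t$. Lesson $d+1$ adds $B_1\to1$.

Prefix notation can be read in only one way. By induction on formulas, after lesson $t\le d$ the non-terminal $E_v$ derives exactly those formulas over the first $t$ variables that have value $v$. Each has one derivation, whose shape depends only on the written formula.

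Both $B_0$ and $B_1$ derive only $0$ at this stage. So the language after lesson $t\le d$ consists of the words $\#\varphi0$ for *all* formulas $\varphi$ over the first $t$ variables. Neither this language nor its unlabelled trees depend on $s$. The last lesson adds exactly the words $\#\varphi1$ with $\varphi(s)=1$. Every grammar in the chain is unambiguous, and every lesson adds sentences.

The predictor can now supply everything that the student is owed. For the first $d$ lessons it hands over the grammars built from the all-zero key. In the dialogue it uses the words $\#\varphi_x1$, whose labels are $f(s,x)$ and whose tree shapes are known.

It can also say which substrings are derived by some non-terminal. For each of the pairs $E_v$, $F_v$, $K_v$ and $X_{i,v}$, the union of the two languages is independent of $s$. The symbol $S$ derives no proper substring of $\#\varphi_x1$, and the remaining non-terminals do not depend on $s$ at all.

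The last step of the proof of Theorem 3 now gives the predictor. ∎

Trying the $2^m$ grammars in turn takes at most $2^m$ counterexamples. So for a fixed alphabet, and under the Assumption, these curricula improve on exhaustive search by at most a constant factor in the exponent. The theorem concerns what the one-rule convention guarantees; particular curricula may of course be much more helpful.

The same family of grammars is easy for the algorithm of Figure 3. The teacher in Theorem 4 reveals every substring that is a phrase, but never of which kind. The teacher in Theorem 1 speaks about one random substring, may be wrong almost half the time, and names a category.

## 7 Conclusion

We set out to find a convention of teaching under which parse completion needs no exponential search. One noisy judgment on a uniformly random cell of each negative counterexample is enough, for every context-free grammar and every choice of completions. The student does not have to locate the fault in any single parse. Blame and excuse cancel along the tree, and over many parses the remainder collects on the wrong rules.

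The condition has a price. The teacher must be able to judge its own categories, and the student must know their names and the noise rate. Under our cryptographic assumption, the first requirement cannot be relaxed much: each category withheld costs a factor $2^{\Theta(k^2)}$, and introducing the rules one at a time does not make up for withholding them.

Two questions remain. Our proof needs each judgment to come with its whole sentence, and we do not know whether judgments on isolated phrases suffice. It also needs derivations to be trees. For hierarchies in which subgoals are shared, as they are in context-sensitive derivations, the cancellation fails and a different idea will be needed.
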